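# Nonlinear regression M functionals without compactness or smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic theory of nonlinear regression, for least squares as well as for S and MM estimates, usually assumes a compact parameter space and a smooth regression function with dominated derivatives. We show that for every model given by a finite formula (more precisely, definable in an o-minimal structure) these assumptions can be dropped at almost every parameter value. First, outside a set of codimension one, the behavior of the model at the boundary of the parameter space is controlled by its tangent linear model. This yields the weak continuity of S and MM functionals and a breakdown point that reaches the optimal value for the tangent model as the error scale decreases. Second, local integrability of the information alone implies a uniform form of differentiability almost everywhere, in any dimension. This yields the asymptotic normality of the globally minimizing S, MM and least squares estimates under stationary ergodic errors.

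## 1. Introduction

Let the observations $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ follow the model
$$y_i=g(x_i,\beta_0)+u_i,\qquad i=1,\dots,n,\tag{1.1}$$
where $g$ is known, $\beta_0\in B\subseteq\mathbb R^q$, and $x_i$ is independent of $u_i$. When $g$ is linear, the S estimates of Rousseeuw and Yohai [19] attain the highest possible breakdown point, and the MM estimates of Yohai [27] add a high normal efficiency.

Fasano, Maronna, Sued and Yohai [8] studied these estimates as functionals. They proved weak continuity when $B$ is compact or $g$ is linear. They proved asymptotic normality when, in addition, $g$ is twice continuously differentiable with locally dominated derivatives. Assumptions of this kind go back to the least squares (LS) theory of Jennrich [13] and Wu [26]. Compactness excludes the natural parameter spaces of the exponential, logistic and Michaelis–Menten models. It also settles by assumption whether outliers can carry the estimate to infinity.

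Richardson and Bhattacharyya [18] and Shao [21] proved consistency of LS on noncompact spaces under conditions on the boundedness or the limiting behavior of $g$. Fasano and Maronna [7] treated M estimates in separable models with a bounded nonlinear part. Entropy methods (van de Geer [9]) give convergence of the fitted curve, but passing to the parameter requires a separation condition. Stromberg and Ruppert [23] and Sakata and White [20] studied breakdown in nonlinear regression. In all these approaches the behavior of $g$ at infinity has to be examined model by model.

Smoothness was weakened by Huber [10] and Pollard [16]; see also [24, Theorem 5.23]. Their conditions involve suprema over neighborhoods of $\beta_0$. Such suprema can be avoided by assuming moments of order larger than $q$, as in Ibragimov and Has'minskii [11].

We show that one structural property makes these verifications unnecessary at almost every $\beta_0$. The property is definability, and it can be read off the formula for $g$. There are two main results.

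* **Theorem 1.** Outside a set of parameters of dimension at most $q-1$, a limit of curves with diverging parameters cannot agree with the true curve on more of the design than it could in the tangent linear model.
* **Theorem 5.** If the second moment of the gradient is locally integrable in $\beta$, then at almost every $\beta_0$ the remainder of the linear approximation is negligible in truncated mean square, with the supremum inside the expectation.

Both hold for every distribution of the predictors, and both fail for general infinitely differentiable models. The almost-everywhere point of view is that of Le Cam [14]. The first proof uses the smallness of the set where a map is not proper, known for polynomial maps from Jelonek [12]. The second adapts Vitushkin's method of counting components in plane sections (see [28]).

Section 2 defines the models and estimates. Section 3 studies the boundary of the model, Section 4 continuity and breakdown, and Section 5 differentiability. Section 6 collects the consequences for S, MM and LS estimates. Proofs are given in Section 7.

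## 2. Definitions of models and estimates

Let $H$, $F_0$ and $G_0$ be the distributions of $x$, $u$ and $(x,y)$. Put
$$f_\beta(x)=g(x,\beta)-g(x,\beta_0).$$
We write $\beta_n\to\partial B$ if $\beta_n$ eventually leaves every compact subset of $B$; this includes $\|\beta_n\|\to\infty$. The gradient of $g$ in $\beta$ is $\dot g(x,\beta)$, set equal to $0$ where $g(x,\cdot)$ is not differentiable. The letter $C$ denotes constants that may change from line to line.

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^k$, called *definable*, with three properties. It contains the sets given by polynomial inequalities. It is closed under finite unions, complements, products and projections. Its members in $\mathbb R$ are finite unions of points and intervals. A function is definable if its graph is, and a *definable family* consists of the sections of one definable set or function. Anything described from definable objects by finitely many logical operations and quantifiers over the reals is definable.

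We fix one such structure. It can be chosen to contain $\exp$, $\log$, real powers, $\arctan$, the normal distribution function, and sine and cosine on bounded intervals [6, 22, 25]. Every function built from these by finitely many arithmetic operations, compositions, maxima and distinctions of cases is then definable. Thus the usual growth, dose–response and compartment models are covered, as are free-knot splines and feedforward networks. Sinusoids with unbounded argument are not.

We use the following standard facts [5, 6].

* **(O1)** A definable set is a finite union of $C^1$ submanifolds, and its dimension is the largest of theirs. Definable maps do not increase dimension. If $A$ is definable and nonempty, $\dim(\overline A\setminus A)<\dim A$.
* **(O2)** A definable function on an open subset of $\mathbb R^k$ is $C^1$ outside a relatively closed definable set of dimension less than $k$.
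* **(O3)** For a definable family of sets $\{A_t\}$ there are finitely many definable maps $\pi_l$, with $\pi_l(t)\in A_t$ when $A_t\ne\emptyset$, such that every connected component of $A_t$ contains some $\pi_l(t)$. This is cell decomposition combined with definable choice. In particular, the number of components is bounded.
* **(O4)** A definable family of sets is a Vapnik–Chervonenkis (VC) class.

**Condition 1.** $B$ is open, and $g:\mathbb R^p\times B\to\mathbb R$ is definable and continuous in $\beta$.

**Condition 2.** $\mathrm P(f_\beta(x)=a)<1$ for all $\beta\ne\beta_0$ and all $a\in\mathbb R$.

Condition 2 is the identifiability condition of [8]. As in that paper, the errors are not centered, and all estimates include an additive term $\alpha$.

A *loss* is a continuous nondecreasing function of $|t|$ with $\rho(0)=0$. It is a *bounded $\rho$-function* if $\rho(\infty)=1$ and it is strictly increasing in $|t|$ where $\rho<1$. For $\xi=(\beta,\alpha)\in B\times\mathbb R$ and $s>0$ put
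$$M_\rho(G,\xi,s)=\mathrm E_G\,\rho\Big(\frac{y-g(x,\beta)-\alpha}{s}\Big).$$
An *M estimate* $(\hat\beta,\hat\alpha)$ is a global minimizer of $M_\rho(G_n,\cdot,\hat\sigma)$, where $G_n$ is the empirical distribution and $\hat\sigma$ is a scale estimate.

Given bounded $\rho$-functions $\rho_1\le\rho_0$ and $\delta\in(0,1)$, define
$$\lambda_G(s)=\inf_\xi M_{\rho_0}(G,\xi,s),\qquad S(G)=\inf\{s>0:\lambda_G(s)\le\delta\}.$$
The functionals $T_{\rm S}(G)$ and $T_{\rm MM}(G)$ minimize $M_{\rho_0}(G,\cdot,S(G))$ and $M_{\rho_1}(G,\cdot,S(G))$, respectively. Existence of the minimizers is part of our conclusions, which hold for any choice among them.

**Condition 3.** $F_0$ has a density. With $\sigma_0=S(G_0)$, the function $t\mapsto\mathrm E\rho_j((u-t)/\sigma_0)$ has a unique minimizer $\alpha_{0j}$, for $j=0,1$.

By [8, Lemma 3], this holds for bisquare losses and unimodal densities with a unique mode, whether symmetric or not.

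## 3. The boundary of the model

In linear regression, robustness depends on the largest probability that the predictors give to a hyperplane. For the tangent linear model at $\beta_0$ this number is
$$c(\beta_0)=\sup\{\mathrm P(h'\dot g(x,\beta_0)=a):h\ne0,\ a\in\mathbb R\}.$$
The supremum is attained, by upper semicontinuity on the unit sphere of pairs $(h,a)$. Hence $c(\beta_0)<1$ exactly when $\dot g(x,\beta_0)$ is not concentrated on a hyperplane.

For the nonlinear model itself, the relevant number is
$$c^*(\beta_0)=\inf_{K,\eta}\ \sup\{\mathrm P(|f_\beta(x)-a|\le\eta):\beta\in B\setminus K,\ a\in\mathbb R\},$$
where the infimum is over compact $K\subset B$ and $\eta>0$. It measures the part of the design on which diverging parameters can imitate the true curve. The constant $c$ is local, whereas $c^*$ concerns only the far ends of the model. Nevertheless, the first bounds the second.

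**Theorem 1.** *Assume Condition 1 and let $H$ be arbitrary. There is a set $\mathcal E\subset B$ of Hausdorff dimension at most $q-1$, depending only on $g$ and $H$, such that*
$$c^*(\beta_0)\le c(\beta_0)\qquad\text{for all }\beta_0\in B\setminus\mathcal E.$$

Equality holds in the linear model. For the usual designs, identifiability already makes the tangent model nondegenerate.

**Theorem 2.** *Assume Condition 1, and Condition 2 at every $\beta_0\in B$. Let $H$ have finite support or be equivalent to Lebesgue measure on a definable set. Then $c(\beta_0)<1$ outside a definable set of dimension at most $q-1$.*

**Remark 1.** The exceptional set cannot be removed. Take $B=\mathbb R$, $x=(v,w)$ standard normal, and
$$g(x,\beta)=(\beta v+\beta^3w)/(1+\beta^4).$$
The model is identifiable and $c\equiv0$, but $c^*(0)=1$. Exchanging $v$ and $w$ amounts to replacing $\beta$ by $1/\beta$. So when $\beta_0=0$, the S, MM and LS criteria are as likely to prefer $|\beta|\ge1$ as $|\beta|\le1$, for every $n$. Adding linear terms in further predictors shows that the bound $q-1$ is sharp.

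**Remark 2.** Definability cannot be replaced by analyticity or by the VC property. Let $x$ be standard normal in $\mathbb R^4$ and
$$g(x,\beta)=(\cos\beta,\ \sin\beta,\ \cos\sqrt2\beta,\ \sin\sqrt2\beta)\,x .$$
This model is identifiable and $c\equiv0$, but $c^*\equiv1$.

## 4. Weak continuity and breakdown of S and MM functionals

Define
$$d(G,G')=\sup_{\beta\in B,\ t\in\mathbb R}\big|\mathrm P_G(y-g(x,\beta)\le t)-\mathrm P_{G'}(y-g(x,\beta)\le t)\big|.$$
We call a functional *Fisher-consistent* if it takes the value $\beta$ at the distribution of $(x,g(x,\beta)+u+a)$, for all $\beta$ and $a$.

**Theorem 3.** *Assume Conditions 1–3.*

*(a) If $c^*(\beta_0)<1$ and $d(G_n,G_0)\to0$, then the minimizers exist for large $n$, and*
$$S(G_n)\to\sigma_0>0,\qquad T_{\rm S}(G_n)\to(\beta_0,\alpha_{00}),\qquad T_{\rm MM}(G_n)\to(\beta_0,\alpha_{01}).$$

*(b) We have $d(G_n,G_0)\to0$ if $G_n\to G_0$ in total variation, or if $G_n\to G_0$ weakly and $H$ has a density. For arbitrary $H$, it holds a.s. for the empirical distributions when the $x_i$ are i.i.d. and independent of a stationary ergodic sequence $\{u_i\}$.*

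*(c) If $c^*(\beta_0)=1$, no Fisher-consistent functional is continuous at $G_0$, even in total variation.*

Thus, for predictors with a density, $c^*(\beta_0)<1$ is necessary and sufficient for weak continuity in an identifiable model. The S and MM functionals are continuous at every model distribution where some Fisher-consistent functional is.

Let the *breakdown point* $\varepsilon^*(T,G_0)$ be the supremum of the $\varepsilon$ with the following property: for all $G$ within total variation distance $\varepsilon$ of $G_0$, $T(G)$ exists and its $\beta$ component lies in one compact subset of $B$. These neighborhoods contain the $\varepsilon$-contamination neighborhoods.

**Theorem 4.** *Assume Conditions 1–3 and $c^*(\beta_0)<1$. Let $G_0^\tau$ be the distribution of $(x,g(x,\beta_0)+\tau u)$, and let $T$ be $T_{\rm S}$ or $T_{\rm MM}$. Then $\varepsilon^*(T,G_0^\tau)>0$ for every $\tau>0$, and*
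$$\liminf_{\tau\to0}\varepsilon^*(T,G_0^\tau)\ge\min\{\delta,\ 1-c^*(\beta_0)-\delta\}.$$

For $\beta_0\notin\mathcal E$ and $\delta=(1-c(\beta_0))/2>0$, the bound is $(1-c(\beta_0))/2$. This is the upper bound for equivariant functionals in the tangent linear model (Davies [4]).

**Remark 3.** The dependence on $\tau$ is unavoidable. Suppose that $f_{\beta_n}(x)$ is bounded in probability for some $\beta_n\to\partial B$, as happens in the Michaelis–Menten model. Let $\omega(t)$ be the total variation distance between the laws of $u$ and $u+t$. The distance between the models with parameters $\beta_0$ and $\beta_n$ is $\mathrm E\,\omega(f_{\beta_n}(x)/\tau)$, which tends to $0$ uniformly in $n$ as $\tau\to\infty$. The breakdown point of every Fisher-consistent functional then tends to $0$.

## 5. Differentiability and asymptotic normality

For small $r>0$ put
$$R_r(x)=\sup_{\|h\|\le r}|g(x,\beta_0+h)-g(x,\beta_0)-h'\dot g(x,\beta_0)|.$$

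**Definition 1.** The point $\beta_0$ is *regular* if $\mathrm E\|\dot g(x,\beta_0)\|^2<\infty$ and
$$\mathrm E\min\{R_r(x)^2,1\}=o(r^2)\qquad\text{as }r\to0.$$

**Theorem 5.** *Assume Condition 1 and let $H$ be arbitrary. If $\beta\mapsto\mathrm E\|\dot g(x,\beta)\|^2$ is locally integrable on $B$, then Lebesgue almost every $\beta_0\in B$ is regular.*

The hypothesis involves no supremum and no second derivative. For example, it holds for $g=\beta_1(x-\beta_2)_+^{\beta_3}$ with $x$ uniform on $(0,1)$, $\beta_1\ne0$, $0<\beta_2<1$ and $\beta_3>1/2$. When $\beta_3<1$, the local Lipschitz constant of this model is infinite with positive probability.

**Remark 4.** For general functions of $q\ge2$ variables, control of oscillations by the gradient requires an exponent larger than $q$, as in Calderón's theorem [3]. Indeed, Theorem 5 is false without definability. Let $B=(0,1)^q$ with $q\ge2$, and $\mathrm P(x=k)=2^{-k}$ for $k\ge1$. Since points have zero capacity, we can take $g(k,\cdot)$ smooth, equal to $1$ on a finite $2^{-k}$-net, supported on a set of measure at most $2^{-k}$, and with $\int\|\dot g(k,\beta)\|^2d\beta\le1$. Almost every $\beta_0$ lies in only finitely many of the supports. At such a point $\mathrm E\min\{R_r^2,1\}\ge r$ for all small $r=2^{-k}$.

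We now show that regularity suffices for asymptotic normality. Write $\psi=\rho'$.

**Condition 4.** The loss $\rho$ is definable and has a bounded continuous second derivative. Either $\rho$ is bounded or $\mathrm Eu^2<\infty$. The scale estimate satisfies $\hat\sigma\to_p\sigma_0>0$. The function $t\mapsto\mathrm E\rho((u-t)/\sigma_0)$ has a unique minimizer $\alpha_0$, and $a_0=\mathrm E\psi'((u-\alpha_0)/\sigma_0)>0$.

Let $b_0$ and $A_0$ be the mean and the covariance matrix of $\dot g(x,\beta_0)$.

**Theorem 6.** *Let the $x_i$ be i.i.d. and independent of the stationary ergodic sequence $\{u_i\}$. Assume Conditions 1, 2 and 4. Let $\beta_0$ be regular, with $c^*(\beta_0)<1$ and $A_0$ nonsingular. Then the M estimate exists with probability tending to one, and*
$$\sqrt n(\hat\beta-\beta_0)=\frac{\sigma_0}{a_0}A_0^{-1}\frac1{\sqrt n}\sum_{i=1}^n\psi\Big(\frac{u_i-\alpha_0}{\sigma_0}\Big)\big(\dot g(x_i,\beta_0)-b_0\big)+o_p(1).\tag{5.1}$$
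*Consequently,*
$$\sqrt n(\hat\beta-\beta_0)\to_d N\Big(0,\ \sigma_0^2\,\frac{\mathrm E\psi^2((u-\alpha_0)/\sigma_0)}{a_0^2}\,A_0^{-1}\Big).\tag{5.2}$$

**Corollary 1.** *Assume the sampling scheme of Theorem 6, Conditions 1 and 4, and local integrability of $\mathrm E\|\dot g(x,\beta)\|^2$. Whatever $H$ is, (5.1) and (5.2) hold at almost every $\beta_0$ at which Condition 2 holds and $A_0$ is nonsingular.*

This follows from Theorems 1, 5 and 6, since $A_0$ is nonsingular exactly when $c(\beta_0)<1$.

## 6. S, MM and LS estimates

We collect the preceding results for continuous designs.

**Theorem 7.** *Let $g$ satisfy Condition 1, and Condition 2 at every point of $B$. Let $H$ be equivalent to Lebesgue measure on a definable set. For S and MM estimates assume Condition 3. For all $\beta_0$ outside a set of Hausdorff dimension at most $q-1$:*

*(i) $T_{\rm S}$, $T_{\rm MM}$ and $S$ are weakly continuous at $G_0$. In particular, the estimates are strongly consistent whenever $\{(x_i,y_i)\}$ is stationary and ergodic.*

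*(ii) $T_{\rm S}$ and $T_{\rm MM}$ have positive breakdown points, whose lower limit as the error scale tends to $0$ is at least $\min\{\delta,1-c(\beta_0)-\delta\}$. This bound is $1/2$ if $\delta=1/2$ and $\dot g(\cdot,\beta_0)$ is analytic on a connected open set carrying $H$.*

*Assume also the sampling scheme of Theorem 6 and local integrability of $\mathrm E\|\dot g(x,\beta)\|^2$. Then for almost every $\beta_0$:*

*(iii) The S and MM estimates satisfy (5.1) and (5.2), provided the loss is definable, has a bounded continuous second derivative, and $a_0>0$.*

*(iv) If $\mathrm Eu^2<\infty$, the LS estimate satisfies $\sqrt n(\hat\beta-\beta_0)\to_dN(0,\mathrm{Var}(u)A_0^{-1})$.*

*The exceptional sets depend only on $g$ and $H$.*

## 7. Proofs

### 7.1. Proof of Theorem 1

For $\mathbf x=(x_0,\dots,x_q)$ define $\Phi_{\mathbf x}:B\to\mathbb R^q$ by
$$\Phi_{\mathbf x}(\beta)=\big(g(x_j,\beta)-g(x_0,\beta)\big)_{1\le j\le q}.$$
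Let $\iota(\beta)=\beta/(1+\|\beta\|)$ and $\Gamma=\{(\iota(\beta),\Phi_{\mathbf x}(\beta)):\beta\in B\}$. Let $\Lambda(\mathbf x)$ be the projection of $\overline\Gamma\setminus\Gamma$ on the second factor. By (O1), $\dim\Lambda(\mathbf x)\le q-1$. If $\beta_n\to\partial B$, a subsequence of $\iota(\beta_n)$ converges to a point outside $\iota(B)$. Therefore
$$\beta_n\to\partial B\ \text{ and }\ \Phi_{\mathbf x}(\beta_n)\to v\quad\Longrightarrow\quad v\in\Lambda(\mathbf x).\tag{7.1}$$

Let $Z(\mathbf x)$ be the union of two subsets of $B$. The first is where $g(x_0,\cdot)$ is not differentiable. The second is where $\Phi_{\mathbf x}$ has a nonsingular derivative and takes a value in $\Lambda(\mathbf x)$. The sets $Z(\mathbf x)$ form a definable family.

The first subset has dimension at most $q-1$ by (O2). If the second had interior, (O2) and the inverse function theorem would give $\Lambda(\mathbf x)$ interior too. Hence $\dim Z(\mathbf x)\le q-1$.

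Let $x_0,\dots,x_q$ be independent with distribution $H$, and define the Borel set
$$\mathcal E=\{\beta\in B:\mathrm P(\beta\in Z(\mathbf x))>0\}.$$
Suppose its Hausdorff dimension exceeds $q-1$. By Frostman's lemma [15, Theorem 8.8], it carries a nonzero finite measure $\mu$ that vanishes on sets of dimension at most $q-1$. Then
$$\int\mathrm P(\beta\in Z(\mathbf x))\,d\mu(\beta)=\mathrm E\,\mu(Z(\mathbf x))=0,$$
which is impossible because the integrand is positive on $\mathcal E$.

Now let $\beta_0\notin\mathcal E$. Then $g(x,\cdot)$ is a.s. differentiable at $\beta_0$. Suppose $c^*(\beta_0)>c(\beta_0)+\varepsilon$ with $\varepsilon>0$. There are $\beta_n\to\partial B$ and $a_n$ such that
$$X_n=\{x:|f_{\beta_n}(x)-a_n|\le1/n\}$$
has probability at least $c(\beta_0)+\varepsilon$.

For $1\le j\le q$, the gradients $\dot g(x_0,\beta_0),\dots,\dot g(x_{j-1},\beta_0)$ lie in some affine hyperplane. Given these points, $x_j$ belongs to $X_n$ and has its gradient outside that hyperplane with probability at least $\varepsilon$. Thus, with probability at least $\varepsilon^{q+1}$, all $q+1$ points lie in $X_n$ and have affinely independent gradients.

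By Fatou's lemma, this happens for infinitely many $n$ with probability at least $\varepsilon^{q+1}$. On that event $\Phi_{\mathbf x}$ a.s. has a nonsingular derivative at $\beta_0$, and $\Phi_{\mathbf x}(\beta_n)\to\Phi_{\mathbf x}(\beta_0)$ along a subsequence. By (7.1), $\beta_0\in Z(\mathbf x)$. This contradicts $\beta_0\notin\mathcal E$. ∎

### 7.2. Proof of Theorem 2

A definable set is Lebesgue null exactly when it has empty interior. Under either assumption on $H$, the set
$$\{(\beta,h,a):\|h\|=1,\ \mathrm P(h'\dot g(x,\beta)=a)=1\}$$
is therefore definable. Its projection on $B$ is $\{c=1\}$. Suppose this projection has interior. By (O3) and (O2), we can choose $h(\beta)$ and $a(\beta)$ of class $C^1$ on an open set.

Straighten the vector field $h$ locally. This gives $C^1$ coordinates $\beta(t,z)$, with $(t,z)$ in a box around $0\in\mathbb R\times\mathbb R^{q-1}$, such that $\partial\beta/\partial t=h(\beta)$. Put
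$$\varphi_x(t,z)=g(x,\beta(t,z))-\int_0^ta(\beta(s,z))\,ds.$$
By Fubini's theorem, for $H$-almost every $x$ we have $\partial\varphi_x/\partial t=0$ almost everywhere. Fix such an $x$. By (O1) and (O2), the equality holds everywhere outside finitely many $C^1$ submanifolds of dimension at most $q-1$.

By Sard's theorem, almost every line $z=\text{const}$ meets these submanifolds in a countable set. A continuous function with zero derivative off a countable set is constant. So $\varphi_x(\cdot,z)$ is constant for almost every $z$, and by continuity for every $z$. Hence $g(x,\beta(t,0))-g(x,\beta(0,0))$ is a.s. constant in $x$, contrary to Condition 2. ∎

### 7.3. Proofs of Theorems 3 and 4

We need three auxiliary results.

**Lemma 1.** *Assume Conditions 1 and 2 and $c^*(\beta_0)<1$. Let $m:[-\infty,\infty]\to\mathbb R$ be continuous, with a unique minimizer $\alpha_0\in\mathbb R$. For every neighborhood $U$ of $(\beta_0,\alpha_0)$,*
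$$\inf_{(\beta,\alpha)\notin U}\mathrm E\,m(f_\beta(x)+\alpha)>m(\alpha_0).$$

*Proof.* Suppose $\mathrm E\,m(f_{\beta_n}(x)+\alpha_n)\to m(\alpha_0)$. Then $f_{\beta_n}(x)+\alpha_n\to_p\alpha_0$. Since $c^*(\beta_0)<1$, no subsequence of $\beta_n$ tends to $\partial B$. If a subsequence tends to $\beta\in B$, continuity shows that $f_\beta(x)$ is a.s. constant, so $\beta=\beta_0$. Hence $\beta_n\to\beta_0$, and then $\alpha_n\to\alpha_0$. ∎

**Lemma 2.** *Let the $x_i$ be i.i.d. and independent of the identically distributed $u_i$. Let $\{\varphi_t(x,u)\}$ be a definable family of functions. There is a constant $C$ such that, for every definable subfamily with $|\varphi_t|\le\Psi$,*
$$\mathrm E\sup_t\Big|\sum_{i=1}^n\Big\{\varphi_t(x_i,u_i)-\int\varphi_t(x,u_i)\,dH(x)\Big\}\Big|\le C\sqrt n\,(\mathrm E\Psi^2)^{1/2}.$$

*Proof.* By (O4), the subgraphs form a VC class. Given $\{u_i\}$, the summands are independent. Apply the maximal inequality for manageable independent processes [17, Sections 4 and 7] conditionally, and then Jensen's inequality. The suprema are universally measurable because the functions are jointly Borel. ∎

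**Lemma 3.** *Let $\{A_t\}$ be a definable family in $\mathbb R^k$. If $G_n\to G$ weakly and $G$ has a density, then $\sup_t|G_n(A_t)-G(A_t)|\to0$.*

*Proof.* This is the argument of Billingsley and Topsøe [2], combined with Vitushkin's count. Divide a fixed large cube into $l^k$ equal closed cubes. Call a cube or a face *crossed* if it meets both $A_t$ and its complement. In each crossed cube choose a crossed face of the smallest dimension $j$.

If $j=1$, this face contains an endpoint of a component of the intersection of $A_t$ with its line. If $j\ge2$, the boundary of the face lies entirely in $A_t$ or entirely in its complement. The interior of the face then contains a whole component of the intersection of the other set with its $j$-plane.

By (O3), each line or plane of the grid thus contains a bounded number of chosen faces. There are $O(l^{k-1})$ such lines and planes, and each face belongs to at most $2^k$ cubes. The crossed cubes therefore have total volume $O(1/l)$, uniformly in $t$.

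Make the cubes disjoint and add the exterior of the large cube as one more cell. Then
$$|G_n(A_t)-G(A_t)|\le\sum_{\text{cells }Q}|G_n(Q)-G(Q)|+G(\text{crossed cubes})+G(\text{exterior}).$$
Let $n\to\infty$, then $l\to\infty$, and finally enlarge the cube. ∎

#### 7.3.1. Proof of Theorem 3

(a) A bounded loss has total variation $2\rho(\infty)$, so
$$|M_\rho(G,\xi,s)-M_\rho(G_0,\xi,\sigma)|\le2\rho(\infty)\,d(G,G_0)+\sup_v|\rho(v/s)-\rho(v/\sigma)|.\tag{7.2}$$
The last term tends to $0$ as $s\to\sigma>0$. By independence,
$$M_\rho(G_0,\xi,\sigma)=\mathrm E\,m(f_\beta(x)+\alpha),\qquad\text{where } m(t)=\mathrm E\rho((u-t)/\sigma).$$

It follows that $\lambda_{G_0}(s)=\min_t\mathrm E\rho_0((u-t)/s)$. Since $F_0$ is continuous, this function decreases strictly from $1$ to $0$. By (7.2), $\lambda_{G_n}\to\lambda_{G_0}$, and so $S(G_n)\to\sigma_0>0$.

Again by (7.2), $M_{\rho_j}(G_n,\cdot,S(G_n))\to M_{\rho_j}(G_0,\cdot,\sigma_0)$ uniformly. Take a small closed ball around $(\beta_0,\alpha_{0j})$. By Lemma 1, for large $n$ the infimum of the criterion outside the ball exceeds its value at the center. The criterion is continuous in $\xi$, so its minimum is attained, and only in the ball.

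(b) The total variation distance dominates $d$. If $H$ has a density, so does $G_0$, and Lemma 3 applies.

For the last case, let $F_n$ be the empirical distribution function of the $u_i$. Given $\{u_i\}$, the mean of $\mathrm P_{G_n}(y-g(x,\beta)\le t)$ is $\int F_n(t+f_\beta)\,dH$. This converges uniformly to $\int F_0(t+f_\beta)\,dH$ a.s., by the ergodic Glivenko–Cantelli theorem. The largest deviation from the conditional mean has conditional expectation at most $C/\sqrt n$, as in Lemma 2. It tends to $0$ a.s. by the bounded differences inequality and the Borel–Cantelli lemma. This case uses only Condition 1.

(c) There are $\beta_n\to\partial B$ and $a_n$ with $f_{\beta_n}(x)-a_n\to_p0$. Since $u$ has a density, the distribution of $(x,g(x,\beta_n)+u-a_n)$ tends to $G_0$ in total variation. A Fisher-consistent functional takes the value $\beta_n$ there. ∎

#### 7.3.2. Proof of Theorem 4

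Positivity follows from Theorem 3, because Condition 3 is unaffected by rescaling $u$.

Let $\varepsilon<\min\{\delta,1-c^*(\beta_0)-\delta\}$, and let $G$ be within total variation distance $\varepsilon$ of $G_0^\tau$. The criteria under $G$ and $G_0^\tau$ differ by at most $\varepsilon$. Choose $k$ with $\mathrm E\rho_0(u/k)+\varepsilon<\delta$. Evaluating at $(\beta_0,0)$ gives $S(G)\le k\tau$. Also $S(G)>0$, since $\lambda_G(0+)\ge1-\varepsilon>\delta$. As $\lambda_G$ is continuous and $\rho_1\le\rho_0$,
$$\inf_\xi M_{\rho_j}(G,\xi,S(G))\le\delta,\qquad j=0,1.\tag{7.3}$$

Choose $\gamma$ with $\delta+\varepsilon<\gamma<1-c^*(\beta_0)$. There are a compact $K\subset B$ and $\eta>0$ such that $\mathrm P(|f_\beta(x)+\alpha|>\eta)\ge\gamma$ for all $\beta\notin K$ and all $\alpha$. For these parameters,
$$M_{\rho_j}(G,\xi,S(G))\ge M_{\rho_1}(G_0^\tau,\xi,k\tau)-\varepsilon\ge\gamma\,\mathrm E\rho_1\Big(\frac{(\eta/\tau-|u|)_+}{k}\Big)-\varepsilon.$$
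The right side tends to $\gamma-\varepsilon>\delta$ as $\tau\to0$.

For fixed $\tau$, the middle term tends to $1-\varepsilon>\delta$ as $|\alpha|\to\infty$, uniformly in $\beta\in K$, because $\sup_K|f_\beta(x)|<\infty$ for each $x$. Comparing with (7.3), we find that for all small $\tau$ the minima are attained and every minimizer has $\beta\in K$. ∎

### 7.4. Proof of Theorem 5

The idea is that a definable function has boundedly many peaks in each plane. On most small boxes its extreme values are therefore attained on the edges, where they are controlled by one-dimensional integrals of the gradient. The exceptions come from faces of dimension at least two, and their frequency is of order $r^2$.

It suffices to consider $\beta_0$ in an open cube $U$ with $\overline U\subset B$. Put
$$D_r(x)=\sup_{\|\beta-\beta_0\|\le r}|f_\beta(x)|,\qquad Q(\beta_0,r)=\beta_0+[-r,r]^q.$$
For a finite measure $\nu$, or a nonnegative function regarded as a density, let
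$$\mathcal M\nu(\beta_0)=\sup_{r>0}r^{-q}\nu(Q(\beta_0,r)).$$
By the Hardy–Littlewood theorem [15, Theorem 2.19], $\mathcal M$ is bounded on $L^2$, and $\{\mathcal M\nu>t\}$ has Lebesgue measure at most $C\nu(\mathbb R^q)/t$. Define
$$L(x,\beta_0)=\mathcal M\big(\|\dot g(x,\cdot)\|\mathbf 1_U\big)(\beta_0).$$

**Lemma 4.** *There are measures $\mu_x$ on $U$, measurable in $x$ and with uniformly bounded mass, and a constant $C_1$ with the following property. For every $x$, and every $\beta_0$ and $r\le1$ with $Q(\beta_0,2r)\subset U$, at least one of the following holds:*
$$D_r(x)\le C_1rL(x,\beta_0),\tag{7.4}$$
$$C_1r^{2-q}\mu_x(Q(\beta_0,2r))\ge1.\tag{7.5}$$

*Proof.* For $J\subseteq\{1,\dots,q\}$ with $|J|\ge2$, a *$J$-slice* is a subset of $U$ obtained by fixing the coordinates outside $J$ at a value $z$. Consider the points at which the restriction of $g(x,\cdot)$ to the slice has a local maximum, not necessarily strict. These sets form a definable family indexed by $(x,z)$. Using (O3), mark boundedly many of their points, at least one in each connected component. Do the same for local minima. Put
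$$\mu_x(A)=\sum_{|J|\ge2}\int\#\{\text{marked points of the $J$-slice at $z$ that lie in }A\}\,dz,$$
with no integration when $|J|=q$. These measures have the stated measurability and bounded mass. For $q=1$ they vanish.

Let $F$ be a closed $|J|$-dimensional box in a $J$-slice. We claim that if $F$ contains no marked point of that slice, then $g(x,\cdot)$ attains its maximum and its minimum over $F$ on the relative boundary $\partial F$.

Suppose the maximum is not attained on $\partial F$. A maximizer is then a point of local maximum in the slice; let $Y$ be its component in the set of such points. There are only countably many local maximum values, since each is the maximum over some rational ball. By continuity, $g(x,\cdot)$ is therefore constant on $Y$. So $Y$ misses $\partial F$ and, being connected, lies in $F$. But $Y$ contains a marked point. Minima are treated in the same way, and the claim follows.

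Now consider the random box
$$\prod_{j=1}^q[\beta_{0j}-s_j,\ \beta_{0j}+t_j],$$
with all $s_j,t_j$ independent and uniform on $[r,2r]$. It contains $Q(\beta_0,r)$ and is contained in $Q(\beta_0,2r)$. It has $3^q$ faces, counting itself. The fixed coordinates of a $k$-dimensional face have a density bounded by $r^{k-q}$. Hence the probability that some face of dimension at least two contains a marked point of its slice is at most
$$3^qr^{2-q}\mu_x(Q(\beta_0,2r)).$$
If (7.5) fails and $C_1\ge2\cdot3^q$, this probability is less than $1/2$.

By (O2) and Fubini's theorem, each edge a.s. meets the set where $g(x,\cdot)$ is not $C^1$ in a null set, which is finite by definability. By continuity, the variation of $g(x,\cdot)$ along the edge is then at most the integral of $\|\dot g\|$ over it. The sum $V$ of the variations along all edges thus has mean at most
$$Cr^{1-q}\int_{Q(\beta_0,2r)}\|\dot g(x,\beta)\|\,d\beta\le CrL(x,\beta_0).$$

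By Markov's inequality, there is a box with $V\le2CrL(x,\beta_0)$ and no marked face of dimension at least two. Applying the claim to its faces in decreasing order of dimension, we see that the maximum and the minimum over this box are attained on its edges. The union of the edges is connected, so $D_r(x)\le V$. This proves (7.4). ∎

*Proof of Theorem 5.* We have
$$\int_U\mathrm EL(x,\beta)^2\,d\beta\le C\int_U\mathrm E\|\dot g(x,\beta)\|^2\,d\beta<\infty.$$
Hence, for almost every $\beta_0$, the function
$$K(x)=2C_1L(x,\beta_0)+2\|\dot g(x,\beta_0)\|$$
is square integrable. By (O2) and Fubini's theorem, for almost every $\beta_0$ we also have $R_r(x)/r\to0$ a.s.

Next put
$$w_k(x)=\min\Big\{1,\ \sup_{\beta,\tilde\beta\in U,\ \|\beta-\tilde\beta\|\le1/k}|g(x,\beta)-g(x,\tilde\beta)|^2\Big\},\qquad\nu_k=\mathrm E[w_k(x)\mu_x].$$
By uniform continuity, $w_k(x)\downarrow0$ for each $x$. The measures $\nu_k$ therefore decrease, and their masses tend to $0$. The weak type inequality gives $\mathcal M\nu_k(\beta_0)\downarrow0$ for almost every $\beta_0$.

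Fix $\beta_0$ with these three properties, and let $r\le1/k$ be small. Note that $R_r\le D_r+r\|\dot g(x,\beta_0)\|$. If $R_r(x)>rK(x)$, it follows that $D_r(x)\ge R_r(x)/2>C_1rL(x,\beta_0)$. Then (7.5) holds and $\min\{R_r^2,1\}\le4w_k(x)$. In all cases, therefore,
$$\min\{R_r^2,1\}\le\min\{R_r,rK\}^2+4C_1w_k(x)\,r^{2-q}\mu_x(Q(\beta_0,2r)).$$
Taking expectations,
$$r^{-2}\,\mathrm E\min\{R_r^2,1\}\le\mathrm E\min\{R_r/r,K\}^2+C\,\mathcal M\nu_k(\beta_0).$$
Let $r\to0$, using dominated convergence, and then let $k\to\infty$. ∎

### 7.5. Proof of Theorem 6

Write $M_n(\beta,\alpha)=M_\rho(G_n,(\beta,\alpha),\hat\sigma)$, $\dot g=\dot g(x,\beta_0)$, $\dot g_i=\dot g(x_i,\beta_0)$, and
$$m_n(t,s)=\frac1n\sum_{i=1}^n\rho\Big(\frac{u_i-t}s\Big),\qquad m(t)=\mathrm E\rho\Big(\frac{u-t}{\sigma_0}\Big).$$
Since $\rho\ge0$, $\rho(0)=0$ and $\rho''$ is bounded, we have $\psi^2\le C\rho$ and $\rho(t)\le Ct^2$. By the uniform ergodic theorem, $m_n$ and its first two derivatives in $t$ converge a.s. to their expectations, uniformly on compact subsets of $\mathbb R\times(0,\infty)$.

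**Step 1: consistency.** Let $m^k$ be defined as $m$, with $\min\{\rho,k\}$ in place of $\rho$. Let $U$ be a small closed ball around $(\beta_0,\alpha_0)$. By (7.2) and the last case of Theorem 3(b),
$$\inf_{\xi\notin U}M_n(\xi)\ge\inf_{\xi\notin U}\mathrm E\,m^k(f_\beta(x)+\alpha)-o_p(1).$$
By Dini's theorem, $\min\{m^k,m(\alpha_0)+1\}$ increases to $\min\{m,m(\alpha_0)+1\}$ uniformly on $[-\infty,\infty]$. By Lemma 1, the infimum on the right therefore exceeds $m(\alpha_0)$ for large $k$. On the other hand, $M_n(\beta_0,\alpha_0)\to_pm(\alpha_0)$. So with probability tending to one the minimum is attained, and only in $U$.

**Step 2: rate.** Choose $\kappa>0$ and $0<\eta<\min\{1,\sigma_0/2\}$ so that, a.s. for large $n$, $\partial_t^2m_n\ge2\kappa$ on
$$\Theta=\{(t,s):|t-\alpha_0|\le2\eta,\ |s-\sigma_0|\le\eta\}.$$
With probability tending to one, $\partial_tm_n(\cdot,\hat\sigma)$ has a zero $\alpha_n$, with $\alpha_n\to_p\alpha_0$. Then
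$$m_n(t,\hat\sigma)\ge M_n(\beta_0,\alpha_n)+\kappa(t-\alpha_n)^2\qquad\text{for }|t-\alpha_0|\le2\eta.\tag{7.6}$$
Let $W(u)=\sup_\Theta\rho((u-t)/s)$. Then $\mathrm EW<\infty$, and $|\psi((u-t)/s)|\le CW(u)^{1/2}$ on $\Theta$.

Put $\chi_r(x)=\mathbf 1\{D_r(x)\le\eta\}$. Regularity and the inequalities $D_r\le R_r+r\|\dot g\|$ and $R_r\le D_r+r\|\dot g\|$ give
$$\mathrm P(D_r>\eta)=o(r^2),\qquad\mathrm ED_r^2\chi_r=O(r^2),\qquad\sup_{\|h\|\le r}\mathrm E(f_{\beta_0+h}\chi_r-h'\dot g)^2=o(r^2).\tag{7.7}$$
Since $A_0$ is nonsingular, there is $\kappa_1>0$ such that, for small $r$,
$$\kappa\,\mathrm{Var}(f_\beta\chi_r)\ge3\kappa_1r^2\qquad\text{when }r/2\le\|\beta-\beta_0\|\le r.\tag{7.8}$$

Let $Z_r$ be the supremum, over $\|\beta-\beta_0\|\le r$, $|\alpha-\alpha_0|\le\eta$ and $|s-\sigma_0|\le\eta$, of
$$\Big|\frac1n\sum_{i=1}^n\rho\Big(\frac{u_i-\alpha-f_\beta(x_i)\chi_r(x_i)}s\Big)-\int m_n(\alpha+f_\beta\chi_r,s)\,dH\Big|.$$
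This expression is centered given $\{u_i\}$, so it is unchanged if $\rho((u-\alpha)/s)$ is subtracted from the function being averaged. The resulting functions have envelope $CW^{1/2}D_r\chi_r$. They belong to one definable family, with $r$ among its parameters. Lemma 2 and (7.7) give $\mathrm EZ_r\le Cr/\sqrt n$.

Put $Y_r=n^{-1}\sum_iW(u_i)(1-\chi_r(x_i))$. We use $\rho\ge0$ for the terms with $\chi_r(x_i)=0$, and then (7.6). For $(\beta,\alpha)$ in the range above this gives
$$M_n(\beta,\alpha)-M_n(\beta_0,\alpha_n)\ge\kappa\int(\alpha-\alpha_n+f_\beta\chi_r)^2\,dH-Z_r-Y_r.\tag{7.9}$$

Consider the radii $r_j=2^j/\sqrt n$ with $j\ge j_0$ and $r_j\le\bar r$. By Markov's inequality,
$$\mathrm P(Z_{r_j}>\kappa_1r_j^2\text{ for some }j)\le C2^{-j_0}.$$
The events $\{D_r>\eta\}$ are nested. Hence $Y_{r_j}/\mathrm P(D_{r_j}>\eta)$ is a martingale with mean $\mathrm EW$ as $j$ decreases. Radii with a zero denominator can be ignored, since $Y_{r_j}=0$ a.s. for them. By Doob's inequality,
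$$\mathrm P(Y_{r_j}>\kappa_1r_j^2\text{ for some }j)\le C\sup_{r\le\bar r}r^{-2}\,\mathrm P(D_r>\eta).$$
Both bounds are small when $j_0$ is large and $\bar r$ is small.

Outside these two events, (7.8) and (7.9) exclude a minimizer from every shell $r_j/2\le\|\beta-\beta_0\|\le r_j$. Together with Step 1, this gives $\hat\beta-\beta_0=O_p(n^{-1/2})$. Applying (7.9) with $r$ a large multiple of $n^{-1/2}$ then gives $\hat\alpha-\alpha_n=O_p(n^{-1/2})$.

**Step 3: expansion.** Fix $A>0$ and put $r=A/\sqrt n$. All statements in this step are uniform in $\|h\|\le A$ and $|a|\le A$. Let
$$e_h(x)=\big(f_{\beta_0+h/\sqrt n}(x)-h'\dot g/\sqrt n\big)\mathbf 1\{R_r(x)\le1\}.$$
By regularity, $\sum_i\min\{R_r(x_i)^2,1\}\to_p0$. So, with probability tending to one, for all $i\le n$,
$$\Delta_i:=f_{\beta_0+h/\sqrt n}(x_i)+a/\sqrt n=(h'\dot g_i+a)/\sqrt n+e_h(x_i).$$
Moreover $\sum_ie_h(x_i)^2\to_p0$ and $\max_i|\Delta_i|\to_p0$.

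With $\psi_i=\psi((u_i-\alpha_n)/\hat\sigma)$, Taylor's formula gives
$$n\Big\{M_n\Big(\beta_0+\frac h{\sqrt n},\alpha_n+\frac a{\sqrt n}\Big)-M_n(\beta_0,\alpha_n)\Big\}=-\frac1{\hat\sigma}\sum_i\psi_i\Delta_i+\frac1{2\hat\sigma^2}\sum_i\psi'(t_i)\Delta_i^2,\tag{7.10}$$
where $t_i$ lies between $(u_i-\alpha_n)/\hat\sigma$ and $(u_i-\alpha_n-\Delta_i)/\hat\sigma$.

The sequence $\{(x_i,u_i)\}$ is ergodic, being the product of an i.i.d. sequence and an ergodic one. Since $\psi'$ is bounded and continuous, the last sum in (7.10) converges in probability to $a_0\mathrm E(h'\dot g+a)^2$.

By the definition of $\alpha_n$, $\sum_i\psi_i=0$. Hence
$$\sum_i\psi_i\Delta_i=\frac1{\sqrt n}\sum_i\psi_i\,h'(\dot g_i-b_0)+\sum_i\psi_i\big(e_h(x_i)-\mathrm Ee_h\big).$$
For the second sum, apply Lemma 2 to the functions $\psi((u-t)/s)e_h(x)$ with $(t,s)\in\Theta$. Their envelope $CW^{1/2}\min\{R_r,1\}$ has $L^2$ norm $o(n^{-1/2})$, so this sum is $o_p(1)$.

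For the first sum, apply Lemma 2 to the functions
$$\{\psi((u-t)/s)-\psi((u-\alpha_0)/\sigma_0)\}\,h'\dot g,$$
with $(t,s)$ within $\varepsilon$ of $(\alpha_0,\sigma_0)$. The $L^2$ norm of their envelope tends to $0$ with $\varepsilon$. The first sum is therefore $h'U_n+o_p(1)$, where
$$U_n=\frac1{\sqrt n}\sum_i\psi\Big(\frac{u_i-\alpha_0}{\sigma_0}\Big)(\dot g_i-b_0).$$

Thus (7.10) equals
$$-\frac{h'U_n}{\sigma_0}+\frac{a_0}{2\sigma_0^2}\big\{h'A_0h+(a+h'b_0)^2\big\}+o_p(1).$$
The summands of $U_n$ are square integrable, stationary and ergodic martingale differences. By [1, Theorem 23.1], $U_n$ is asymptotically normal with mean $0$ and covariance $\mathrm E\psi^2((u-\alpha_0)/\sigma_0)A_0$.

The quadratic above has a fixed positive definite Hessian, and its minimizer has $h=(\sigma_0/a_0)A_0^{-1}U_n$. This minimizer is $O_p(1)$, and by Step 2 so is $\sqrt n(\hat\beta-\beta_0,\hat\alpha-\alpha_n)$. Since the approximation is uniform on bounded sets, their difference is $o_p(1)$. This proves (5.1) and (5.2). ∎

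### 7.6. Proof of Theorem 7

By Theorems 1 and 2, $c^*(\beta_0)\le c(\beta_0)<1$ outside a set of Hausdorff dimension at most $q-1$. Part (i) follows from Theorem 3, since the empirical distributions of a stationary ergodic sequence converge weakly a.s. Part (ii) follows from Theorem 4. In the analytic case each set $\{x:h'\dot g(x,\beta_0)=a\}$ has probability $0$ or $1$, so $c(\beta_0)<1$ implies $c(\beta_0)=0$.

Part (iii) is Corollary 1 with $\hat\sigma=S(G_n)$, which is consistent by (i). Part (iv) is Corollary 1 with $\rho(t)=t^2$ and $\hat\sigma=1$. ∎
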